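\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Frequentist Regret of Gaussian Process Thompson Sampling via a Cameron--Martin Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the general regret bound of \citet{roy} for Gaussian Process Thompson Sampling (GP-TS) with a fractional posterior. The proof translates the posterior sample so that it is centered at the true function, and bounds the cost of the translation by a fractional moment of a likelihood ratio. It needs no saturated actions, anti-concentration, confidence events, or discretization. We prove the bound under its stated hypotheses, for every kernel and with finite constants. Those hypotheses turn out to restrict the horizon, so we also prove the version needed for growing horizons. It contains one additional kernel-dependent term, which we show cannot be omitted. The resulting regret is $\mathcal O(T^{1/2}\log^{d+1}T)$ for the squared exponential kernel, $\tilde{\mathcal O}(T^{\frac{2\nu+3d}{2(2\nu+d)}})$ for the Mat\'ern-$\nu$ kernel, and $\tilde{\mathcal O}(T^{1/2})$ for the rational quadratic kernel.
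\end{abstract}

\section{Introduction}

An agent who maximizes an unknown function from noisy evaluations must balance learning the function against querying it where it appears large. GP-TS does this by drawing a function from a Gaussian process (GP) posterior and querying its maximizer. Frequentist guarantees usually require the posterior variance to be inflated. \citet{roy} interpret inflation by $\alpha^{-1}$ as tempering of the likelihood. Their main result (their Theorem~2) bounds the expected regret by a multiple of
\[
\Big(\E\sum_{t=1}^T k_{t-1}(x_t,x_t)\Big)^{1/2}\Big(\sum_{t=1}^T t\epsilon_t^2\Big)^{1/2},
\]
where $k_t$ is the posterior kernel, $\epsilon_t$ is the rate in a prior thickness condition, and $\alpha t\epsilon_t^2<1$.

Our proof starts from one observation. If the sample were centered at the true function, its expected maximum would be at least the true maximum. The Cameron--Martin formula gives the cost of moving the center there, and this cost is exponential in the squared length of the shift. The same exponential is, up to the information gain and a constant, a power of a likelihood ratio with mean one. Tempering makes the power at most one, and Jensen's inequality finishes the argument.

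The thickness condition can be read in two ways, and we treat both. As printed, it contains the factor $\alpha$. Theorem~\ref{thm:main} proves the bound in full under this reading, but also shows that the hypotheses, with fixed constants, allow only bounded horizons. The applications in \citet{roy} let $\alpha\to0$ as $T\to\infty$, and need the condition without that factor. Under this second reading the bound is false for general kernels (Proposition~\ref{prop:counter}). It becomes true when one term is added to the constant (Corollary~\ref{cor:unscaled}). That term is $\mathcal O(\sqrt{\log T})$ for H\"older kernels and $\mathcal O(\sqrt{\log\log T})$ for analytic ones.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:regret} states the regret bounds, Section~\ref{sec:kernels} specializes them, and Section~\ref{sec:conc} states the two statistical lemmas behind them. Appendices~\ref{app:norm}--\ref{app:conc} contain the entire proof of the main theorem. The last two appendices serve only the kernel examples and the counterexample.

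\subsection{Notations}
The reproducing kernel Hilbert space (RKHS) norm of a kernel $k$ is $\|\cdot\|_k$, the supremum norm is $\|\cdot\|_\infty$, and the Euclidean norm is $|\cdot|$. The identity matrix or operator is $\Id$. Constants in $\lesssim$ and $\mathcal O$ may depend on the dimension, kernel, noise variance, objective function, and the index $t_0$ below. They never depend on $T$, $\alpha$, or $D$. The symbol $\tilde{\mathcal O}$ also hides powers of $\log T$.

\section{Related Work}\label{sec:related}

\citet{cg} proved an $\tilde{\mathcal O}(\gamma_T\sqrt T)$ regret bound for GP-TS on refining grids, where $\gamma_T$ is the maximum information gain of \citet{srinivas}. They combine confidence events and Gaussian anti-concentration with the saturated actions of \citet{ag}. \citet{roy} adapt this scheme to expectations and continuous domains, but their argument has three gaps. It takes the centered sample to have mean zero at the selected point, whereas in the first round this mean is the expected maximum of the prior. It applies a scalar Gaussian tail bound to a supremum. Finally, its constant $C$ is an exponential moment of the RKHS norm of a prior draw, which is infinite when the RKHS is infinite-dimensional. We use none of their lemmas.

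Other routes are known for linear models. \citet{al} replace saturation by convexity of the sampled maximum, while keeping confidence events and a lower bound on the probability of optimism. \citet{paj} combine these two ingredients with the Cantelli and Gaussian Poincar\'e inequalities. \citet{ajp} avoid optimism when the action set is smooth and strongly convex. These works give high-probability bounds; ours, like that of \citet{roy}, holds in expectation. Our first step is a form of the convexity used by \citet{al}. Controlling a perturbed maximizer through the likelihood ratio of a shift is familiar in adversarial online learning \citep{abernethy}, and $\chi^2$ bounds for shifted perturbations also appear in \citet{wei}. Our simplification comes from integrating the cost of the shift directly against the law of the data.

The auxiliary tools have known origins. Lemma~\ref{lem:moment} is the identity behind the method of mixtures \citep{aps} and the prior-posterior-ratio martingale \citep{nr}. Bounding information by prior mass, as in Lemma~\ref{lem:thick}, is a classical idea; see \citet{barron} and, for GPs, \citet{vv11}. Lemma~\ref{lem:w} adapts the device of \citet{barvinok} of bounding a supremum through the dimension of a space of powers. \citet{wang} obtain a comparable envelope for H\"older kernels by chaining, in the noiseless setting.

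\section{Problem Setup}\label{sec:setup}

Let $\X=[0,1]^d$ and let $k$ be a continuous positive definite kernel with RKHS $\HH$. We only use that $k$ is positive semidefinite with
\[
0<\kappa_-\le k(x,x)\le\kappa_+<\infty .
\]
The objective $\theta_0\in\HH$ has norm $R:=\|\theta_0\|_k$ and a maximizer $x_0$. We take $\GP(0,k)$ to have continuous paths, so that samples have maximizers, and we break ties by a fixed measurable rule. Both $\theta_0\in\HH$ and path continuity are implicit in \citet{roy}, whose constant $C$ is infinite without them.

In round $t$ the agent queries $x_t$ and observes $y_t=\theta_0(x_t)+\eta_t$, with fresh noise $\eta_t\sim\mathcal N(0,\lambda)$. Let $\F_t$ be generated by the first $t$ queries and observations. With $A_t=(x_1,\dots,x_t)$ and $K_t=k(A_t,A_t)$, put
\begin{align*}
\mu_t(x)&=k(x,A_t)^\top(K_t+\lambda\Id)^{-1}y_{1:t},\\
k_t(x,x')&=k(x,x')-k(x,A_t)^\top(K_t+\lambda\Id)^{-1}k(x',A_t).
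\end{align*}
Fix $\alpha\in(0,1)$. The prior is $\Pi_\alpha=\GP(0,k/\alpha)$ and the posterior variance is $\sigma_t^2(x)=k_t(x,x)/\alpha$. Given $\F_{t-1}$, GP-TS draws $\theta_t\sim\GP(\mu_{t-1},k_{t-1}/\alpha)$ and queries its maximizer $x_t$.

\paragraph{Regret.} The cumulative regret and the cumulative posterior variance are
\[
\Reg(T):=\sum_{t=1}^T[\theta_0(x_0)-\theta_0(x_t)],\qquad
S_T:=\E\sum_{t=1}^Tk_{t-1}(x_t,x_t).
\]
The information gain $I_t:=\frac12\log\det(\Id+K_t/\lambda)$ is nondecreasing in $t$, and $\gamma_T$ is the supremum of $I_T$ over all designs $A_T$.

\section{Frequentist Regret Bound}\label{sec:regret}

For Gaussian noise, the R\'enyi divergence of order two along the design is
\[
D_2^{(t)}(\theta_0,\theta)=\lambda^{-1}|\theta(A_t)-\theta_0(A_t)|^2 .
\]
The following is Assumption~1 of \citet{roy}. We need it only up to the horizon and along the queried points.

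\begin{assumption}[Prior thickness]\label{ass}
There are $D>0$, $t_0\ge1$ and positive numbers $\epsilon_t$ such that, almost surely, for $t_0\le t\le T$,
\[
\Pi_\alpha\Big(D_2^{(t)}(\theta_0,\theta)\le \tfrac14D\alpha t\epsilon_t^2\Big)\ge\exp\Big(-\tfrac14D\alpha t\epsilon_t^2\Big).
\]
\end{assumption}

We take $T\ge t_0$, since otherwise the assumption says nothing about $\epsilon_1,\dots,\epsilon_T$. The next quantity accounts for evaluating a sample at its own maximizer.

\begin{definition}[Envelope]
Let $w_T^2$ be the supremum of $\E\sup_{x\in\X}G(x)^2/k_t(x,x)$, where $G\sim\GP(0,k_t)$, over all fixed designs of size $t<T$.
\end{definition}

\begin{theorem}[General regret bound]\label{thm:main}
Let $\alpha\in(0,1)$. Under Assumption~\ref{ass} and $\alpha T\epsilon_T^2<1$,
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le c_*\sqrt D\;S_T^{1/2}\Big(\sum_{t=1}^Tt\epsilon_t^2\Big)^{1/2}
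\end{equation}
holds with each of the constants
\[
\text{(a)}\quad c_*=c\,e^{D},\qquad\qquad
\text{(b)}\quad c_*=c\Big(e^{2\alpha D}+\frac{w_T}{\sqrt{\log(1+T)}}\Big).
\]
Here $c<\infty$ depends only on $k,\lambda,\theta_0$ and $t_0$.
\end{theorem}

Part (a) implies Theorem~2 of \citet{roy}. Their prefactor is at least
\[
[\overline p_0(1-\eta_1^{-2}-\eta_2^{-1})]^{-1/2}\sqrt D,
\]
where $\eta_1,\eta_2$ are free parameters and $\overline p_0$ is a positive constant that, in their proof, depends on $D$. We may therefore take $\overline p_0=(ce^D)^{-2}$, whatever the value of their $C$. Their statement has two slips. The parameters must satisfy $\eta_1^{-2}+\eta_2^{-1}<1$ for the prefactor to be defined. Also, $k_{t-1}^2$ is printed where their proof and applications use $k_{t-1}$; part (a) holds with either.

Part (a) is easy, because the hypotheses force $T\lesssim e^{3D/4}$. Part (b) says more: for H\"older kernels, Lemma~\ref{lem:w} gives $c_*\lesssim e^{2\alpha D}$, so $D$ may grow like $1/\alpha$. The substance of the analysis is the following bound, which requires no thickness condition.

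\begin{theorem}[Regret in terms of information gain]\label{thm:info}
If $\alpha\le1/4$ and $I_T\le\gamma$ almost surely for a constant $\gamma$, then
\[
\E[\Reg(T)]\le\Big(w_T+e^{\alpha(R^2+2\gamma)}\Big)\sqrt{\frac{TS_T}{\alpha}} .
\]
\end{theorem}

\paragraph{Proof sketch.}
Let $h=\theta_0-\mu_{t-1}$, and let $\rho_t$ be its norm in the RKHS of the sampling covariance. Comparing $\theta_t$ with $\theta_t+h$ bounds the conditional regret of round $t$ by
\[
\E[(\theta_t-\mu_{t-1})(x_t)\mid\F_{t-1}]+\E[(L-1)h(x_t)\mid\F_{t-1}],
\]
where $L$ is the likelihood ratio of the shift. By Cauchy--Schwarz, this is at most $w_T+e^{\rho_t^2}$ times the root mean square of $\sigma_{t-1}(x_t)$. Lemma~\ref{lem:moment} bounds $\E e^{2\rho_t^2}$, which gives Theorem~\ref{thm:info}. Lemma~\ref{lem:thick} turns thickness into a bound on $I_T$, which gives Theorem~\ref{thm:main}. Appendix~\ref{app:main} has the details.

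\paragraph{Growing horizons.}
By \emph{unscaled thickness} we mean Assumption~\ref{ass} with $\alpha$ replaced by $1$ throughout. This condition can hold for all $T$ with $D$ fixed. It suits the tuning $\alpha^{-1}=T\epsilon_T^2$ used by \citet{roy}.

\begin{corollary}\label{cor:unscaled}
Suppose unscaled thickness holds, $\epsilon_t$ is nonincreasing, and $\alpha^{-1}=T\epsilon_T^2\ge4$. Then
\[
\E[\Reg(T)]\le\sqrt2\,\Big(w_T+e^{(R^2+3D)/4}\Big)\,S_T^{1/2}\Big(\sum_{t=1}^Tt\epsilon_t^2\Big)^{1/2}.
\]
\end{corollary}

The term $w_T$ cannot be replaced by a constant, even one that depends on the kernel. Such a bound would give regret $\tilde{\mathcal O}(\sqrt T)$ in the following example, constructed in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
There are $k$ and $\theta_0$ as in Section~\ref{sec:setup}, with $d=\lambda=1$, and a sequence of horizons $T\to\infty$ along which the following holds. Unscaled thickness is satisfied with $D=4$, $t_0=1$ and $t\epsilon_t^2=\log^4T$. With $\alpha^{-1}=\log^4T$, we have $S_T\lesssim\log^2T$ and $\E[\Reg(T)]\ge(\frac12-o(1))T$.
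\end{proposition}

\section{Regret Bounds for Common Kernels}\label{sec:kernels}

Taking successive Schur complements gives $2I_T=\sum_t\log(1+k_{t-1}(x_t,x_t)/\lambda)$. Since $\log(1+u)\ge u/(1+u)$, it follows that $S_T\le2(\lambda+\kappa_+)\gamma_T$. Theorem~\ref{thm:info} therefore yields
\begin{equation}\label{eq:rate}
\E[\Reg(T)]\lesssim(1+w_T)\sqrt{T\gamma_T/\alpha}
\qquad\text{if }\alpha\le\tfrac14\text{ and }\alpha\gamma_T\lesssim1 .
\end{equation}

\begin{lemma}[Envelope bounds]\label{lem:w}
If $k$ is H\"older continuous on $\X^2$, then $w_T^2\lesssim\log(1+T)$. If $k$ is real-analytic on a neighborhood of $\X^2$, then $w_T^2\lesssim\log\log T$ for $T\ge3$.
\end{lemma}

The proof is in Appendix~\ref{app:w}. The bounds on $\gamma_T$ below are from \citet[Corollaries 3, 7 and 11, Proposition 14]{jat}. Length scales are fixed, as they are in the algorithm, and $T$ is large.

\paragraph{Squared exponential kernel.}
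This kernel is analytic, and $\gamma_T\lesssim\log^{d+1}T/(\log\log T)^d$. With $\alpha^{-1}=\log^{d+1}T$, \eqref{eq:rate} gives
\[
\E[\Reg(T)]\lesssim \frac{T^{1/2}\log^{d+1}T}{(\log\log T)^{(d-1)/2}} .
\]
This implies the rate $\mathcal O(T^{1/2}\log^{d+1}T)$ stated by \citet{roy}.

\paragraph{Mat\'ern-$\nu$ kernel.}
For every $\nu>0$ this kernel is H\"older continuous, and $\gamma_T\lesssim T^{d/(2\nu+d)}$. With $\alpha^{-1}=T^{d/(2\nu+d)}$,
\[
\E[\Reg(T)]\lesssim T^{\frac{2\nu+3d}{2(2\nu+d)}}\log^{1/2}T .
\]
This is their $\tilde{\mathcal O}$ rate. They state the logarithmic exponent $\frac{\nu}{2\nu+d}+\frac q{2+d}$, where $q$ is a parameter of a hyperprior that the algorithm does not use. We do not recover that exponent when it is below $1/2$.

\paragraph{Rational quadratic kernel.}
This kernel is analytic, and $\gamma_T\lesssim\log^{d+1}T$. With $\alpha^{-1}=\log^{d+1}T$,
\[
\E[\Reg(T)]\lesssim T^{1/2}\log^{d+1}T\,(\log\log T)^{1/2},
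\]
which improves on their rate $\tilde{\mathcal O}(T^{\frac{2\nu+3d}{2(2\nu+d)}})$.

\section{Concentration Properties of the $\alpha$-Posterior Distribution}\label{sec:conc}

Both lemmas follow from a single Gaussian integral, computed in Appendix~\ref{app:conc}. The first controls the posterior mean under any adaptive choice of queries.

\begin{lemma}[Exponential moment]\label{lem:moment}
For every $t\ge0$,
\[
\E\exp\Big(\tfrac12\|\theta_0-\mu_t\|_{k_t}^2-I_t\Big)=e^{R^2/2}.
\]
\end{lemma}

The second says that prior thickness amounts to a bound on the information gain.

\begin{lemma}[Thickness and information gain]\label{lem:thick}
Fix a design $A_t$, $u>0$ and $s\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\Pi_s(D_2^{(t)}(\theta_0,\theta)\le u)\ge e^{-u}$, then $I_t\le3u/2$.
\item[(ii)] If $u\ge2I_t+R^2+2$, then $\Pi_1(D_2^{(t)}(\theta_0,\theta)\le u)\ge e^{-u}$.
\end{enumerate}
\end{lemma}

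Thus, for fixed $D$ and $\theta_0$, the best rate for which unscaled thickness holds on all designs satisfies $t\epsilon_t^2\asymp\gamma_t$. \citet{roy} leave the relation between these two quantities as an open question.

\section{Conclusion}

The expected regret of GP-TS can be bounded with one shift of the sample and one likelihood-ratio identity. In this argument, tempering keeps $\alpha I_T$ bounded, and hence also the average cost of the shift. Beyond the information gain, the regularity of the kernel enters only through the envelope $w_T$. We do not know whether the resulting factor $\sqrt{\log T}$ is necessary for Mat\'ern kernels. \citet{wang} show that such a factor is necessary in a related noiseless problem.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
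\bibitem[Abeille and Lazaric(2017)]{al}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
\bibitem[Abeille et~al.(2025)]{ajp}
M.~Abeille, D.~Janz, and C.~Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.
\bibitem[Abernethy et~al.(2019)]{abernethy}
J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan, and A.~Tewari. Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.
\bibitem[Agrawal and Goyal(2013)]{ag}
S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem[Barron(1998)]{barron}
A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 1998.
\bibitem[Barvinok(2002)]{barvinok}
A.~Barvinok. Estimating maximum by moments for functions on orbits. arXiv:math/0201020, 2002.
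\bibitem[Chowdhury and Gopalan(2017)]{cg}
S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017.
\bibitem[Janz et~al.(2026)]{jat}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem[Neiswanger and Ramdas(2021)]{nr}
W.~Neiswanger and A.~Ramdas. Uncertainty quantification using martingales for misspecified Gaussian processes. \emph{ALT}, 2021.
\bibitem[Perneczky et~al.(2026)]{paj}
T.~Perneczky, M.~Abeille, and D.~Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431, 2026.
\bibitem[Roy et~al.(2026)]{roy}
S.~Roy, P.~Jaiswal, A.~Bhattacharya, D.~Pati, and B.~K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
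\bibitem[van der Vaart and van Zanten(2008)]{vv08}
A.~W. van der Vaart and J.~H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections}, 3:200--222, 2008.
\bibitem[van der Vaart and van Zanten(2011)]{vv11}
A.~W. van der Vaart and J.~H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{JMLR}, 12:2095--2119, 2011.
\bibitem[Wang et~al.(2026)]{wang}
H.~Wang, Y.~Zheng, S.~Wang, and S.~H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
\bibitem[Wei(2026)]{wei}
C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
\end{thebibliography}

\appendix

\section{RKHS Norm Identity and the Cameron--Martin Formula}\label{app:norm}

Write $k_x=k(\cdot,x)$, and define $V_t=\Id+\lambda^{-1}\sum_{s\le t}k_{x_s}\otimes k_{x_s}$ on $\HH$. The Woodbury formula gives $k_t(\cdot,x)=V_t^{-1}k_x$. Hence $k_t$ is the reproducing kernel of $\HH$ under the equivalent inner product $\langle f,V_tg\rangle_k$. This gives the standard identity \citep{srinivas}
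\begin{equation}\label{eq:norm}
\|f\|_{k_t}^2=\|f\|_k^2+\lambda^{-1}|f(A_t)|^2,\qquad f\in\HH .
\end{equation}

The only external result in the main proof is the Cameron--Martin formula; see \citet{vv08}. Let $\theta$ be a GP with continuous paths on $\X$, and let $h$ have norm $\rho$ in the RKHS of its covariance. Then the law of $\theta+h$ has a density $L$ with respect to the law of $\theta$, and $\log L(\theta)\sim\mathcal N(-\rho^2/2,\rho^2)$. In particular,
\begin{equation}\label{eq:cm}
\E(L(\theta)-1)^2=e^{\rho^2}-1 .
\end{equation}

\section{Proofs of the Regret Bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Fix $t\le T$ and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$. Let $h=\theta_0-\mu_{t-1}$ and $\rho_t=\sqrt\alpha\,\|h\|_{k_{t-1}}$, the norm of $h$ in the RKHS of $k_{t-1}/\alpha$. The reproducing property gives $|h(x)|\le\rho_t\sigma_{t-1}(x)$ for all $x$.

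Let $x_t'$ be the maximizer of $\theta_t+h$. This process has conditional mean $\theta_0$, so
\[
\theta_0(x_0)=\E_t[(\theta_t+h)(x_0)]\le\E_t[(\theta_t+h)(x_t')]\le\E_t[\theta_t(x_t)]+\E_t[h(x_t')].
\]
By the Cameron--Martin formula, $\E_t[h(x_t')]=\E_t[L(\theta_t)h(x_t)]$. Subtract $\E_t[\theta_0(x_t)]=\E_t[(\mu_{t-1}+h)(x_t)]$, and then use Cauchy--Schwarz, the definition of $w_T$, and \eqref{eq:cm}:
\begin{align}
\E_t[\theta_0(x_0)-\theta_0(x_t)]
&\le\E_t[(\theta_t-\mu_{t-1})(x_t)]+\E_t[(L(\theta_t)-1)h(x_t)]\notag\\
&\le\Big(w_T+\rho_t\sqrt{e^{\rho_t^2}-1}\Big)\big(\E_t\sigma_{t-1}^2(x_t)\big)^{1/2}\notag\\
&\le\big(w_T+e^{\rho_t^2}\big)\big(\E_t\sigma_{t-1}^2(x_t)\big)^{1/2}.\label{eq:round}
\end{align}
Since $4\alpha\le1$ and $I_{t-1}\le\gamma$, Jensen's inequality and Lemma~\ref{lem:moment} give
\[
\E e^{2\rho_t^2}\le\Big(\E\exp\big(\tfrac12\|h\|_{k_{t-1}}^2\big)\Big)^{4\alpha}\le e^{2\alpha(R^2+2\gamma)} .
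\]
By Cauchy--Schwarz, the expectation of \eqref{eq:round} is therefore at most
\[
\big(w_T+e^{\alpha(R^2+2\gamma)}\big)\big(\E\sigma_{t-1}^2(x_t)\big)^{1/2}.
\]
Finally, $\sum_{t\le T}(\E\sigma_{t-1}^2(x_t))^{1/2}\le\sqrt{TS_T/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\det(\Id+K_t/\lambda)\ge1+\operatorname{tr}K_t/\lambda$. Together with Lemma~\ref{lem:thick}(i), this gives, almost surely,
\[
\log(1+t\kappa_-/\lambda)\le2I_t\le\tfrac34D\alpha t\epsilon_t^2,\qquad t_0\le t\le T .
\]
Taking $t=T$ gives the first two of the following bounds, and summing over $t$ gives the third:
\begin{equation}\label{eq:three}
I_T\le\frac{3D}8,\qquad T\lesssim e^{3D/4},\qquad \frac{T\log(1+T)}{\alpha}\lesssim D\sum_{t=1}^Tt\epsilon_t^2 .
\end{equation}
The first round alone gives $S_T\ge\kappa_-$ (or $\kappa_-^2$, if $k_{t-1}$ is squared). Hence
\[
\Reg(T)\le2\|\theta_0\|_\infty T\lesssim e^{3D/8}\sqrt{TS_T}.
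\]
By \eqref{eq:three}, this proves \eqref{eq:main} with $c_*=ce^{3D/8}$. That implies (a), and also (b) when $\alpha>1/4$. For $\alpha\le1/4$, part (b) follows from Theorem~\ref{thm:info} with $\gamma=3D/8$ and the last bound in \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unscaled}]
Lemma~\ref{lem:thick}(i) gives $I_T\le3D/(8\alpha)$. Apply Theorem~\ref{thm:info}, and note that $T/\alpha=T^2\epsilon_T^2\le2\sum_{t\le T}t\epsilon_t^2$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:moment} and~\ref{lem:thick}}\label{app:conc}

Fix a design $A_t$ and $z\in\mathbb R^t$, and let $Q_z(f)=\|f\|_k^2+\lambda^{-1}|z-f(A_t)|^2$ for $f\in\HH$. This ridge objective is minimized at $k(\cdot,A_t)^\top(K_t+\lambda\Id)^{-1}z$, with value $z^\top(K_t+\lambda\Id)^{-1}z$. The convolution of $\mathcal N(0,K_t)$ and $\mathcal N(0,\lambda\Id)$ is $\mathcal N(0,K_t+\lambda\Id)$. Evaluating its density at $z$ gives
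\begin{equation}\label{eq:gauss}
\int\exp\Big(-\frac{|z-\theta(A_t)|^2}{2\lambda}\Big)\,\Pi_1(d\theta)=\exp\Big(-I_t-\tfrac12\min Q_z\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $y=y_{1:t}$. For a fixed function $\theta$, consider the likelihood ratio
\[
\ell(\theta)=\prod_{s=1}^t\exp\Big(\frac{(y_s-\theta_0(x_s))^2-(y_s-\theta(x_s))^2}{2\lambda}\Big).
\]
Its $s$-th factor has mean one given $\F_{s-1}$ and $x_s$. Hence $\E\ell(\theta)=1$, and $\E\int\ell\,d\Pi_1=1$ by Tonelli's theorem. By \eqref{eq:gauss},
\[
\int\ell\,d\Pi_1=\exp\Big(-I_t+\tfrac12\big[Q_y(\theta_0)-\min Q_y-R^2\big]\Big).
\]
The quadratic $Q_y$ has minimizer $\mu_t$, and its quadratic part is \eqref{eq:norm}. Thus $Q_y(\theta_0)-\min Q_y=\|\theta_0-\mu_t\|_{k_t}^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thick}]
Write $\Delta=D_2^{(t)}(\theta_0,\theta)$ and take $z=\theta_0(A_t)$.

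For (i), apply \eqref{eq:gauss} to the kernel $k/s$, whose information gain is at least $I_t$:
\[
e^{-3u/2}\le e^{-u/2}\,\Pi_s(\Delta\le u)\le\int e^{-\Delta/2}\,d\Pi_s\le e^{-I_t}.
\]

For (ii), use $\min Q_z\le Q_z(\theta_0)=R^2$ to get
\[
\Pi_1(\Delta\le u)+e^{-u/2}\ge\int e^{-\Delta/2}\,d\Pi_1\ge e^{-I_t-R^2/2}\ge e^{1-u/2}.
\]
Therefore $\Pi_1(\Delta\le u)\ge(e-1)e^{-u/2}\ge e^{-u}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:w}}\label{app:w}

Throughout, the degree of a polynomial means its degree in each variable.

\medskip\noindent\textit{Gaussian polynomials.}
Let $F$ be a centered Gaussian polynomial of degree at most $n$, with variance $v(x)$, and put $q=\lceil\log(n+2)\rceil$. The polynomial $F^q$ has at most $(nq+1)^d\le e^{2qd}$ random coefficients. Let $Z_1,\dots,Z_m$ be an orthonormal basis of their span in $L^2(\mathbb P)$. Almost surely, $F(x)^q=\sum_ia_i(x)Z_i$ for all $x$, where the $a_i$ are deterministic and
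\[
\sum_ia_i(x)^2=\E F(x)^{2q}\le(2q\,v(x))^q .
\]
Set $U^2=2q(\sum_iZ_i^2)^{1/q}$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:poly}
|F(x)|\le U\sqrt{v(x)}\ \text{ for all }x,\qquad \E U^2\le2q\,m^{1/q}\le2q\,e^{2d}.
\end{equation}

\noindent\textit{Reduction to the prior.}
Let $W\sim\GP(0,k)$. Suppose that $P$ is a bounded linear map from $C(\X)$ to the polynomials of degree at most $n$, and that
\begin{equation}\label{eq:approx}
\E\|W-PW\|_\infty^2\le1/T .
\end{equation}
Fix a design of size $t<T$ and let $G\sim\GP(0,k_t)$. In law, $W$ is the sum of $G$ and an independent centered GP with the finite-rank covariance $k-k_t$. Jensen's inequality therefore gives $\E\|G-PG\|_\infty^2\le1/T$. Moreover,
\[
k_t(x,x)=\langle k_x,V_t^{-1}k_x\rangle_k\ge\frac{\kappa_-}{1+T\kappa_+/\lambda}\gtrsim\frac1T .
\]
So the standard deviation of $PG(x)$ is at most $\sqrt{k_t(x,x)}+T^{-1/2}\lesssim\sqrt{k_t(x,x)}$. Applying \eqref{eq:poly} to $F=PG$ gives
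\[
\sup_x\frac{|G(x)|}{\sqrt{k_t(x,x)}}\lesssim U+\sqrt T\,\|G-PG\|_\infty .
\]
Hence $w_T^2\lesssim\log(n+2)$. It remains to choose $P$.

\medskip\noindent\textit{H\"older kernels.}
By Kolmogorov's continuity theorem, for some $b\in(0,1)$ the $b$-H\"older seminorm $[W]_b$ is square integrable. Let $P$ be the tensor Bernstein operator, $Pf(x)=\E f(B/n)$ with independent $B_i\sim\mathrm{Binomial}(n,x_i)$. Then $\|W-PW\|_\infty\le[W]_b\,(d/(4n))^{b/2}$. Thus \eqref{eq:approx} holds with $n\lesssim T^{1/b}$.

\medskip\noindent\textit{Analytic kernels.}
Let $c_j(f)$, $j\in\{0,1,\dots\}^d$, be the tensor Chebyshev coefficients of $f$ on $\X$. The variance of $c_j(W)$ is the $(j,j)$ Chebyshev coefficient of $k$ on $\X^2$. By Bernstein's theorem, a function analytic near a cube has exponentially decaying Chebyshev coefficients. So $\E c_j(W)^2\lesssim e^{-2b|j|}$ for some $b>0$, and the Chebyshev series of $W$ almost surely converges uniformly to $W$. If $P$ truncates this series at degree $n$, then
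\[
\big(\E\|W-PW\|_\infty^2\big)^{1/2}\lesssim\sum_{j\notin\{0,\dots,n\}^d}e^{-b|j|}\lesssim e^{-bn/2}.
\]
Thus \eqref{eq:approx} holds with $n\lesssim\log T$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We place very many low bumps on a suboptimal region. They carry little information, but the largest sampled bump is high.

\medskip\noindent\textit{The kernel.}
Choose increasing integers $T_j$ and integers $N_j$ recursively, with
\[
\log T_j\ge j^3+2+\sum_{i<j}N_i,\qquad N_j=\lceil\exp(T_j/j^4)\rceil .
\]
Let $\psi(x)=\max(1-2x,0)$. Let $b_{ji}$, for $j\ge1$ and $i\le N_j$, be tent functions of height one with pairwise disjoint supports in $(1/2,1)$. With independent standard normal coefficients, put
\[
W=\xi\psi+\xi'(1-\psi)+\sum_{j\ge1}T_j^{-1/2}\sum_{i\le N_j}\xi_{ji}b_{ji}.
\]
The $j$-th block has expected supremum norm at most $\sqrt{2\log(2N_j)/T_j}\lesssim j^{-2}$, so $W$ has continuous paths. Its covariance $k$ is continuous, with $1/2\le k(x,x)\le2$. Take $\theta_0=\psi$, so that $R\le1$.

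\medskip\noindent\textit{Thickness.}
Fix $T=T_j$ and write $\tau=\log T$. The kernel is the sum of a kernel of rank at most $\tau$ and a kernel with diagonal at most $1/T$. For positive semidefinite matrices, $\log\det(\Id+A+B)\le\log\det(\Id+A)+\operatorname{tr}B$. Hence $2\gamma_T\le\tau\log(1+2T)+1$, and $S_T\lesssim\gamma_T\lesssim\tau^2$. For large $j$, Lemma~\ref{lem:thick}(ii) with $u=\tau^4$ gives the claimed thickness.

\medskip\noindent\textit{Regret.}
Let $\alpha=\tau^{-4}$ and fix $t\le T$. All $o(1)$ terms are as $j\to\infty$, uniformly in $t$. At least $N_j-T$ tents of block $j$ vanish at every earlier query. Given $\F_{t-1}$, their heights in $\theta_t$ are independent $\mathcal N(0,\tau^4/T)$ variables. The maximum of $N$ independent standard normals is $(1+o(1))\sqrt{2\log N}$ in probability, and $\log(N_j-T)\sim T/j^4$. So, with probability $1-o(1)$,
\[
\max_x\theta_t(x)\ge\theta_t(1/2)+\tau^2/j^2 .
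\]
The sample is affine on $[0,1/2]$. On this event, $x_t<1/2$ therefore requires
\begin{equation}\label{eq:need}
\theta_t(0)-\theta_t(1/2)\ge\tau^2/j^2\ge\tau^{4/3}.
\end{equation}
With conditional probability $1/2$, the left side of \eqref{eq:need} is at most its conditional mean. By the reproducing property, that mean is at most $1+2\|\theta_0-\mu_{t-1}\|_{k_{t-1}}$. Lemma~\ref{lem:moment} and Jensen's inequality give
\[
\E\|\theta_0-\mu_{t-1}\|_{k_{t-1}}^2\le1+2\gamma_T\lesssim\tau^2 .
\]
By Markov's inequality, the conditional mean is below $\tau^{4/3}$ with probability $1-o(1)$. Hence $\mathbb P(x_t\ge1/2)\ge\frac12-o(1)$, and every such round incurs regret one. \qed

\end{document}
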